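# Asymptotic error correction capability and error floor of random double-circulant MDPC codes under a fixed number of majority bit-flipping iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random codes whose parity-check matrix consists of two circulant blocks of odd size $p$ and weight $v$, where $\gamma=v^2/p$ lies between two fixed powers of $\ln p$. They are decoded by parallel bit flipping, with the majority threshold and a fixed number of iterations, at least two. If $\gamma\to0$ or $\gamma\to\infty$, we prove that almost all these codes have guaranteed error correction capability $(1+o(1))u^*$, where $u^*=\frac{p}{2v}\ln(1+\gamma)$. In the same cases, their failure probability on random errors of weight $t$ is $v^{-(1+o(1))u^*}$ for all $t$ between $(1+\epsilon)u^*$ and $(1-\epsilon)\frac{p}{4v}\ln v$. For constant $\gamma$, we determine the capability and the exponent up to constant factors. No independence heuristic is used. The estimate based on errors that cover half of a near-codeword gives the right exponent only when $\gamma\to0$. Otherwise the decoder is defeated by lighter patterns, formed by the positions of a near-codeword that lie in an arc of $\mathbb Z_p$.

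**Index Terms.** Bit flipping, code-based cryptography, error floor, near-codewords, QC-MDPC codes.

## I. Introduction

Cryptosystems such as BIKE use moderate-density parity-check (MDPC) codes defined by two circulant blocks, and decrypt with a few iterations of bit flipping (BF) [2], [3]. Decoding failures leak the secret key [4]. A designer therefore needs to know the weight $t_M$ up to which all errors are corrected, and the probability $P_f$ of failing on a random error of larger weight.

The known assumption-free upper bounds on $P_f$ concern one iteration. Tillich [5] bounded $t_M$ through the largest intersection of two columns, obtaining order $\sqrt n\ln\ln n/\ln n$ for random MDPC codes of length $n$. Santini, Battaglioni, Baldi and Chiaraluce [1] used the whole matrix of column intersections to bound both $t_M$ and $P_f$, and left the case of several iterations open. The available analyses of that case rely on independence or Markov assumptions [5]–[9].

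In the other direction, codewords of low weight give lower bounds on $P_f$ [11]. Experiments and models attribute the error floor mainly to *near-codewords*, which are patterns of weight $v$ whose syndrome also has weight $v$ [10]–[13]. Approximating the counters by column intersections predicts that a subset of a near-codeword misleads the decoder once it has more than $v/2$ positions [13]. A random error contains such a subset with probability $v^{-(1/2+o(1))v}$.

In this paper we give matching upper and lower bounds. Let $p$ be the block size, and put
$$\gamma=\frac{v^2}{p},\qquad u^*=\frac{p}{2v}\ln(1+\gamma),\qquad t^*=\frac{p}{4v}\ln v .$$
Assume that $\gamma$ lies between two fixed powers of $\ln p$ and tends to $0$ or to $\infty$. For any fixed number of majority iterations, at least two, we prove that almost all codes satisfy
$$t_M=(1+o(1))u^*,\qquad P_f=v^{-(1+o(1))u^*}\quad\text{for }(1+\epsilon)u^*\le t\le(1-\epsilon)t^*.$$
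For constant $\gamma$, our bounds on $t_M$ and on the exponent differ by a constant factor.

Thus the exponent of $P_f$ is set by the guaranteed capability, and to first order it stays the same almost up to $t^*$. This is the weight at which the mean bias of a counter falls to the size of its fluctuations. A radius of the same form appears in [14] for a sequential flipping rule on unstructured sparse systems.

For $\gamma\to0$ we have $u^*\sim v/2$, which confirms the near-codeword estimate. If $\gamma$ stays away from zero, the true exponent is strictly smaller. For $\gamma\to\infty$ it is smaller by an unbounded factor.

The main difficulty is that a quasi-cyclic code contains too little randomness for a direct union bound over error patterns. We replace each pattern by a small random sample of it, in the spirit of Maurey's empirical method [15]. We control the sample by deletion and capping, ideas that come from [16], [17]. To pass from light patterns to random errors we use few small containers, as in [18], and the principle that large deviations are governed by a gradient of low complexity [19]. The moment inequality needed for this step is modelled on Burkholder's distribution function inequalities [20]. We prove all the versions that we use.

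Section II fixes the notation. Section III treats the guaranteed capability and Section IV the failure probability. Section V gives the consequences for key sizes, and Section VI concludes. Three technical lemmas are proved in the appendices.

## II. Notation and definitions

### A. Double-circulant codes

Let $p$ be odd. A *key* is a pair of $v$-subsets $S_0,S_1$ of $\mathbb Z_p$. Its *elements* form the set $V=\{(b,a):a\in S_b\}$.

The checks are indexed by $\mathbb Z_p$ and the code positions by $\{0,1\}\times\mathbb Z_p$. For a position $i=(b,y)$, we call $b$ its block and write $i+a$ for the check $y+a$. The position $i$ is adjacent to the checks $i+a$ with $a\in S_b$, and we say that this adjacency is *through* $(b,a)$. The indicator vector of these checks is the column $\mathbf h_i\in\mathbb R^p$.

As in [1], the adjacency matrix has entries $\gamma_{i,j}=\langle\mathbf h_i,\mathbf h_j\rangle$ for $i\ne j$. Their mean is $(1+o(1))\gamma$. We put
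$$\rho=v/p,\qquad \beta=1-2\rho,\qquad \tilde{\mathbf h}_i=\mathbf h_i-\rho\mathbf 1 .$$
Products of vectors are componentwise.

**Standing assumptions.** We let $p\to\infty$, with $\ln^{-c}p\le\gamma\le\ln^cp$ for a constant $c$. The ratio $\gamma$ is either bounded or tends to infinity. The number of iterations $i_{\max}\ge2$ and the number $\epsilon\in(0,1)$ are fixed.

"Almost all keys" means a fraction $1-o(1)$ of them. We write $\mathrm{polylog}$ for a quantity at most $(\ln p)^{O(1)}$, and $\mathrm{negl}$ for one of absolute value at most $(\ln p)^{-\omega(1)}$. Error terms are uniform over the sets and vectors in each statement. We set
$$L=\lceil\ln\ln p\rceil,\qquad \tau=e^{-L^2},\qquad D=L^3,\qquad \alpha=e^{-\sqrt{\ln p}}.$$
Then $\tau=\mathrm{negl}$, $\alpha$ is smaller than every fixed power of $\tau^D$, and $\alpha^{-D}=p^{o(1)}$. A set $A$ of positions is *small* if $\rho|A|\le L^2$.

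In the *Bernoulli model*, each pair $(b,a)$ belongs to $V$ independently with probability $\rho$. A uniform key is obtained by conditioning on $|S_0|=|S_1|=v$, an event of probability $\Omega(1/v)$. Hence a property that fails with probability $p^{-\omega(1)}$ in this model holds for almost all keys.

We use the standard concentration inequalities [21], including the following one. If a function $f$ of $n$ independent Bernoulli($\rho$) variables changes by at most $d$ when one variable changes, then
$$\Pr\{|f-\mathbb Ef|>y\}\le2\exp\left(-\frac{y^2}{2n\rho d^2+dy}\right).\tag{1}$$

**Lemma 1.** Let $\delta=9(\gamma+\ln^2p)$. Almost all keys have the following properties.

1. $\gamma_{i,j}\le\delta$ for all $i\ne j$.
2. For all $\mathbf y\in\mathbb R^p$ and $\Lambda>0$, at most $2v\ln^2p\,\|\mathbf y\|_2^2/\Lambda^2$ positions $j$ satisfy $|\langle\mathbf y,\tilde{\mathbf h}_j\rangle|>\Lambda$.
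3. Every arc of $\xi p$ consecutive residues contains $\xi v+O(v^{2/3})$ elements of $S_0$.

*Proof:* We use the Bernoulli model. Each $\gamma_{i,j}$ is a sum of $p$ products of two distinct variables, in which every variable occurs at most twice. It splits into three sums of independent terms, each of mean at most $\gamma$. Chernoff's bound gives the first property, and also the third.

By Bernstein's inequality, all nontrivial Fourier coefficients of $S_0$ and $S_1$ have modulus at most $\sqrt v\ln p$. For a key, the matrix with columns $\tilde{\mathbf h}_j$ then has squared norm at most $2v\ln^2p$, which gives the second property. All exceptional probabilities are $p^{-\omega(1)}$. ∎

From now on, keys are assumed to have these properties.

### B. Bit flipping decoding

The counter $\sigma_i$ is the number of unsatisfied checks adjacent to $i$. One iteration flips all positions with $\sigma_i>v/2$. Decoding fails if an error remains after $i_{\max}$ iterations. We denote by $t_M$ the largest weight up to which no pattern fails, and by $P_f$ the fraction of failing patterns of weight $t$.

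We identify a pattern with its support $A$. Let $m_x(A)$ be the number of positions of $A$ adjacent to the check $x$, and let $\chi^A_x=(-1)^{m_x(A)}$.

**Definition 1.** The *margin* of position $i$ is $X_i(A)=\langle\mathbf h_i,\chi^{A\setminus\{i\}}\rangle$.

The margin equals $v-2\sigma_i$ if $i\notin A$ and $2\sigma_i-v$ if $i\in A$. So position $i$ is correct after one iteration if $X_i(A)>0$, and wrong if $X_i(A)<0$. Moreover,
$$|X_i(A)-X_i(A')|\le2\delta\,|A\triangle A'|.\tag{2}$$
Since $X_i(\emptyset)=v$, one iteration corrects every pattern of weight below $v/(2\delta)$, as shown in [5].

## III. Guaranteed error correction capability

Let $\theta_-$ be the positive root of $2\theta(2e^{2\gamma\theta}-1)=1$, and let
$$\theta_+=\begin{cases}\frac12-\frac14(1+8/\gamma)^{-i_{\max}}&\text{if $\gamma$ is bounded},\\[2pt] \frac{\ln(\gamma\ln\gamma)}{2\gamma}&\text{if }\gamma\to\infty.\end{cases}$$
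The number $y=2\gamma\theta_-$ solves $y(2e^y-1)=\gamma$. It follows that $e^{2\gamma\theta_-}\le1+\gamma$, and that
$$\theta_-v\sim\theta_+v\sim u^*\qquad\text{if }\gamma\to0\text{ or }\gamma\to\infty.\tag{3}$$

### A. Arcs of a near-codeword

Let $\|\xi\|$ be the distance from $\xi$ to the nearest integer.

**Definition 2.** Let $T=\{0\}\times S_0$, which is a near-codeword. For $0<\theta<1/2$, its *arc of width* $\theta$ is
$$T_\theta=\{(0,a)\in T:\|a/p\|\le\theta/2\}.$$

Two positions $(0,a)$ and $(0,a')$ of an arc cancel on the check $a+a'$. These cancellations concentrate on the checks near $0$, which are therefore mostly satisfied. To quantify the effect, put
$$w_\theta(\xi)=e^{-2\gamma\min\{\|\xi\|,\theta\}},\qquad \mathcal X_\theta(\xi)=\int_0^1w_\theta-2\int_{\xi-\theta/2}^{\xi+\theta/2}w_\theta .$$

**Lemma 2.** For almost all keys, and for all $\theta$ and $i$,
$$X_i(T_\theta)=O(v^{2/3})+\begin{cases}v\,\mathcal X_\theta(y/p)&\text{if }i=(0,y)\in T,\\ v\int_0^1w_\theta&\text{if }i\notin T.\end{cases}$$

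*Proof:* There are $O(p^2)$ choices of the position and of the arc. Fix one, with $i=(b,y)$. Use the Bernoulli model, conditioned on whether $i\in T$.

We first compute the mean. Let $a\ne y$, condition on $a\in S_b$, and put $x=y+a$. The pairs $\{a',x-a'\}$ are disjoint. If $b=0$, one of them is $\{y,a\}$. It changes the sign of $\chi_x^{T_\theta\setminus\{i\}}$ exactly when $i\in T$ and $\|a/p\|\le\theta/2$.

Any other pair changes the sign exactly when both its members are in $S_0$ and just one lies in the arc. There are $p\min\{\|x/p\|,\theta\}+O(1)$ candidates, each present independently with probability $\rho^2$. The singleton $\{x/2\}$ matters with probability at most $\rho$. The expected sign from these sources is thus $w_\theta(x/p)+O(\rho)$. Multiplying by $\rho$ and summing over $a$ gives the main term.

For concentration, consider the sets $V$, of any size, that satisfy Lemma 1(1). This family is closed under deletion. Within it, deleting an element other than $i$ changes $X_i(T_\theta)$ by at most $2\delta+1$. Indeed, deleting $(0,a')$ affects the check $y+a$ only if $y+a-a'\in S_0$, and at most $\delta$ values $a\in S_b$ have this property.

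Passing through the intersection of two sets shows that the margin is $(2\delta+1)$-Lipschitz on the family. Extend it to all sets with the same Lipschitz constant and with values in $[-p,p]$. This changes the mean by $p^{-\omega(1)}$, and (1) completes the proof. ∎

The function $\mathcal X_\theta$ is even. It is nondecreasing on $[0,1/2]$, because $\|\xi-\theta/2\|\le\|\xi+\theta/2\|$ there. For $0\le\xi\le\theta/2$, integration gives
$$\mathcal X_\theta(\xi)=(1-2\theta)e^{-2\gamma\theta}-\frac{2e^{-\gamma\theta}}{\gamma}\left(\cosh\gamma\theta-\cosh2\gamma\xi\right).\tag{4}$$
The zero of this function determines the width of the arc left after one iteration. We therefore set $\theta_0=\theta_+$ and
$$\cosh\gamma\theta_{l+1}=\cosh\gamma\theta_l-\frac\gamma2(1-2\theta_l)e^{-\gamma\theta_l}.\tag{5}$$

**Lemma 3.** The widths $\theta_0>\dots>\theta_{i_{\max}}$ are well defined and at least $1/\mathrm{polylog}$. There is a constant $c_1$ such that the following holds for almost all keys, all $l<i_{\max}$ and all $v^{2/3}\le s\le v/\ln^{c_1}p$. With at most $s\ln^{c_1}p$ exceptions,
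$$X_i(T_{\theta_l})<-5\delta s\ \text{ for }i\in T_{\theta_{l+1}},\qquad X_i(T_{\theta_l})>5\delta s\ \text{ for }i\notin T_{\theta_{l+1}}.$$

*Proof:* Let $\gamma\to\infty$. The last term of (5), divided by $\cosh\gamma\theta_l$, is at most $\gamma e^{-2\gamma\theta_l}$. This equals $1/\ln\gamma$ for $l=0$. By induction, $\gamma\theta_l=\gamma\theta_0-o(1)$ for $l\le i_{\max}$.

Let $\gamma$ be bounded, and put $d_l=1/2-\theta_l$. We show by induction that $d_l\le\frac14(1+8/\gamma)^{l-i_{\max}}$. For $l<i_{\max}$ this bound gives $\theta_l>1/4$ and $d_l<\gamma/32$, so the right side of (5) exceeds $1$. Furthermore,
$$\gamma d_l\ge\cosh\gamma\theta_l-\cosh\gamma\theta_{l+1}\ge\frac{\gamma^2}{8}(\theta_l-\theta_{l+1}).$$
Hence $d_{l+1}\le(1+8/\gamma)d_l$.

In both cases $\theta_l$, $1-2\theta_l$ and $e^{-\gamma\theta_l}$ are at least $1/\mathrm{polylog}$. By Lemma 2 and (4), all positions outside $T_{\theta_l}$ have margin at least $v/\mathrm{polylog}$. For $0\le\xi\le\theta_l/2$, equations (4) and (5) show that $\mathcal X_{\theta_l}(\xi)$ has the sign of $2\xi-\theta_{l+1}$, and that
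$$|\mathcal X_{\theta_l}(\xi)|\ge\gamma e^{-\gamma\theta_l}\theta_{l+1}\,|2\xi-\theta_{l+1}|.$$
The exceptions therefore belong to $T$ and lie in two arcs of relative length $(s/v)\,\mathrm{polylog}$. Lemma 1(3) bounds their number. ∎

By (2), one iteration takes a pattern within distance $s$ of $T_{\theta_l}$ to a pattern within distance $s\ln^{c_1}p$ of $T_{\theta_{l+1}}$. Also, $|T_{\theta_{i_{\max}}}|\ge v/\mathrm{polylog}$. So there is a constant $c_2$ such that
$$|A\triangle T_{\theta_l}|\le v/\ln^{c_2}p\ \Longrightarrow\ A\text{ is not corrected by }i_{\max}-l\text{ iterations.}\tag{6}$$

### B. Bounds on the error correction capability

The next lemma says that the checks adjacent to a large set of positions behave like uniformly random checks, up to an error $2|A|/v$. It holds for all small patterns at once, and is proved in Appendix A.

**Lemma 4.** Almost all keys have the following property. Let $K$ lie in one block, with $|K|\ge\tau v$, and let $A\cup K$ be small. Then, for all $z\in[-1,1]$,
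$$\Bigg|\frac1{|K|v}\sum_{i\in K}\ \sum_{x\text{ adjacent to }i}z^{m_x(A\setminus\{i\})}-\frac1p\sum_xz^{m_x(A)}\Bigg|\le\frac{2|A|}v+\mathrm{negl}.$$

**Corollary 1.** Fix $\eta\in(0,1)$. In the setting of Lemma 4, if $|A|\le(1-\eta)\theta_-v$, then
$$\sum_{i\in K}X_i(A)\ge\frac{\eta\,|K|v}{2(1+\gamma)}.$$

*Proof:* Put $\theta=|A|/v$ and $\varphi(z)=\frac1p\sum_xz^{m_x(A)}$. Then
$$\varphi'(z)=\frac1p\sum_{i\in A}\ \sum_{x\text{ adjacent to }i}z^{m_x(A\setminus\{i\})}.$$
Apply Lemma 4 with the part of $A$ in each block in the role of $K$. A part with fewer than $\tau v$ positions contributes $\mathrm{negl}$. We obtain
$$|\varphi'(z)-\gamma\theta\,\varphi(z)|\le2\gamma\theta^2+\mathrm{negl}.$$
Integrating from $\varphi(1)=1$ gives $\varphi(-1)\ge e^{-2\gamma\theta}-2\theta(1-e^{-2\gamma\theta})-\mathrm{negl}$. Lemma 4 with $z=-1$ now yields
$$\frac1{|K|v}\sum_{i\in K}X_i(A)\ge e^{-2\gamma\theta}\left[1-2\theta(2e^{2\gamma\theta}-1)\right]-\mathrm{negl}.$$
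The bracket is at least $\eta$, and $e^{-2\gamma\theta}\ge1/(1+\gamma)$. ∎

**Theorem 1.** Under the standing assumptions, almost all keys satisfy
$$(1-o(1))\theta_-v\le t_M\le(1+o(1))\theta_+v .$$
In particular, $t_M=(1+o(1))\frac p{2v}\ln(1+\gamma)$ if $\gamma\to0$ or $\gamma\to\infty$.

*Proof:* The arc $T_{\theta_0}$ has weight $(1+o(1))\theta_+v$, and it fails by (6).

Fix $\eta\in(0,1)$ and let $|A|\le(1-\eta)\theta_-v$. By Corollary 1, each block has fewer than $\lceil\tau v\rceil$ positions with nonpositive margin. The first iteration thus leaves fewer than $v/(2\delta)$ errors, and the second removes them. Finally, let $\eta\to0$. ∎

### C. Comparison with previous approaches

The adjacency matrix criterion of [1] guarantees correction of $t$ errors when $v>\mu(t)+\mu(t-1)$. Here $\mu(t)$ is the largest sum of $t$ entries in a row. Since $\mu(t)$ is at least $t$ times the mean entry, this criterion cannot go beyond $(1+o(1))p/(2v)$. For $\gamma\to\infty$, Theorem 1 shows that two iterations achieve $\ln\gamma$ times more. It also shows that a fixed number of further iterations gains nothing to first order.

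For constant $\gamma$, Theorem 1 gives $t_M=\Theta(\sqrt p)$, without the factor $\ln\ln p/\ln p$ of [5]. In this case $t_M/v$ stays bounded away from the value $1/2$ suggested by the counter approximation in [13].

## IV. Analysis of the decoding failure probability

### A. Reduction to small patterns

A random error of weight near $t^*$ is not small. We show that, outside a very rare event, its effect on a sum of margins is that of a small sub-pattern, multiplied by a positive factor. Two tools are needed.

Given $\mathbf g\in[-1,1]^p$, call a position $j\notin I$ *influential for* $I$ if $|\langle\mathbf g\chi^I,\tilde{\mathbf h}_j\rangle|>\tau v$. The first tool, proved in Appendix A, confines such positions to few sets.

**Lemma 5.** For almost all keys and every $\mathbf g\in[-1,1]^p$, there is a family of at most $\exp(\alpha^{1/4}v)$ sets, called *containers*, with the following properties. Each container has at most $p^{1/2+o(1)}$ positions. If $\rho|I|\le L^2/2$ and $J$ consists of $\lceil\tau v\rceil$ positions influential for $I$, then some container includes at least half of $J$.

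For the second tool, let $j_1,\dots,j_\ell$ be independent uniform positions. For $I\subseteq[\ell]=\{1,\dots,\ell\}$, put $\chi^I=\prod_{r\in I}(\mathbf 1-2\mathbf h_{j_r})$ and
$$Z_I(\mathbf g)=\beta^{-|I|}\langle\mathbf g,\chi^I\rangle,\qquad \Delta_I=Z_I-Z_\emptyset,\qquad \Psi_I(\mathbf g)=\max_{I'\subseteq I}\beta^{2|I'|}|\Delta_{I'}(\mathbf g)|.$$
Note that $\Psi_I(\mathbf g)\le2\|\mathbf g\|_1$. With $N=p^{1/2-\epsilon/8}$, define
$$\Omega_I(\mathbf g)=\sqrt{\|\mathbf g\|_1}\left(\sqrt{\Psi_I(\mathbf g)}+N\right),\qquad W_I(\mathbf g)=\frac{|\Delta_I(\mathbf g)|}{\Omega_I(\mathbf g)},$$
and $W_I(\mathbf 0)=0$. The following inequality is proved in Appendix B.

**Lemma 6.** There is $q=\Theta(t^*)$, with constants depending on $\epsilon$, such that $\mathbb E\,W_{[\ell]}(\mathbf g)^q\le20^q$ for all $\ell\le(1-\epsilon)t^*$ and all $\mathbf g\in[-1,1]^p$.

**Lemma 7.** Let the key satisfy Lemma 5, and let $t\le(1-\epsilon)t^*$. Let $u\ge v/\mathrm{polylog}$ with $\rho u=O(L)$, and let $k\le u/\ln p$. Let $E$ be uniform among the patterns of weight $t$ that contain a given set $A_0$.

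With probability at least $1-v^{-(1-o(1))u}$, for every set $K$ of $k$ positions there is a set $A$ with $A_0\subseteq A\subseteq E$, $|A\setminus A_0|\le u+k$ and
$$\beta^{-(t-|A|)}\sum_{i\in K}X_i(E)=\sum_{i\in K}X_i(A)+p\cdot\mathrm{negl}.$$

*Proof:* Fix $K$ and condition on $A_1=A_0\cup(E\cap K)$. There are at most $(4p)^k=v^{o(u)}$ choices. Put
$$\mathbf f=\chi^{A_1}\sum_{i\in K}(-1)^{[i\in A_1]}\mathbf h_i .$$
For every $A'$ disjoint from $A_0\cup K$ we have $\sum_{i\in K}X_i(A_1\cup A')=\langle\mathbf f,\chi^{A'}\rangle$. Also $\|\mathbf f\|_2^2\le kv+k^2\delta\le p\cdot\mathrm{polylog}$.

The set $E'=E\setminus A_1$ has the law of $\ell=t-|A_1|$ independent uniform positions, conditioned on being distinct and avoiding $A_0\cup K$. This condition has probability at least $e^{-\mathrm{polylog}}=v^{-o(u)}$. We may therefore estimate probabilities with independent positions. When they are distinct, we identify them with their indices.

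Let $M=\lceil\tau^{-1/10}\rceil$. Write $\mathbf f=M\mathbf g+\mathbf f'$, where $M\mathbf g$ is $\mathbf f$ clipped to $[-M,M]$.

*Step 1: the part $\mathbf f'$.* This vector is the sum over $l>M$ of the signed indicators of the sets $\{x:|f_x|\ge l\}$. These sets have sizes $n_l\le\|\mathbf f\|_2^2/l^2$. Lemma 6 and Minkowski's inequality bound the $L^q$ norm of $Z_{[\ell]}(\mathbf f')$ by
$$30\sum_{M<l\le k}\left(n_l+N\sqrt{n_l}\right)=p\cdot\mathrm{negl}.$$
Since $v^{u/q}\le\mathrm{polylog}$, Markov's inequality gives $Z_{[\ell]}(\mathbf f')=p\cdot\mathrm{negl}$, except with probability $v^{-u}$. Also $\|\mathbf f'\|_1=p\cdot\mathrm{negl}$. So $\mathbf f'$ can be ignored on both sides of the claim.

*Step 2: choice of the sub-pattern.* Start with $P=\emptyset$. Suppose that some $I\subseteq E'$ with $\rho|I|\le L^2/2$ has at least $\tau v$ influential positions in $E'\setminus P$. Then add to $P$ a container that includes at least $\tau v/2$ of them, and repeat. The process stops within $2t/(\tau v)\le\tau^{-2}$ steps. Put $A'=E'\cap P$.

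There are $v^{o(u)}$ unions of at most $\tau^{-2}$ containers, each of size at most $p^{1/2+o(1)}$. A fixed union receives more than $u$ errors with probability at most
$$\left(e\ell\,p^{-1/2+o(1)}/u\right)^u\le v^{-(1-o(1))u}.$$
We may thus assume that $|A'|\le u$.

*Step 3: the other errors have little influence.* Put $\mathbf g'=\mathbf g\chi^{A'}$. Let $I\subseteq E'\setminus A'$ with $\rho|I|\le L^2/4$, and add its positions one at a time in random order. Adding $j$ to $I'$ gives
$$\langle\mathbf g',\chi^{I'\cup\{j\}}\rangle=\beta\langle\mathbf g',\chi^{I'}\rangle-2\langle\mathbf g\chi^{A'\cup I'},\tilde{\mathbf h}_j\rangle .$$
The last term has absolute value at most $4v$, and at most $2\tau v$ if $j$ is not influential for $A'\cup I'$. When $r$ positions remain, the next one is influential with probability at most $\tau v/r$, by Step 2. Averaging over the order gives
$$\left|\langle\mathbf g',\chi^I\rangle-\beta^{|I|}\langle\mathbf g',\mathbf 1\rangle\right|\le2\tau v|I|+4\tau v^2(1+\ln t)\le\tau p\cdot\mathrm{polylog}.$$
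For $\rho|I|>L^2/4$ we have $\beta^{|I|}\le\sqrt\tau$. The two cases together show that $\Psi_{E'\setminus A'}(\mathbf g')\le2p\sqrt\tau$.

*Step 4: conclusion.* For each of the at most $2^t$ possible index sets of $A'$, condition on the positions with those indices and apply Lemma 6 to the others. Except with probability $v^{-u}$, we get
$$W_{E'\setminus A'}(\mathbf g')\le20\,(2^tv^u)^{1/q}\le\mathrm{polylog}.$$
By Step 3, $|\Delta_{E'\setminus A'}(\mathbf g')|\le p\,\tau^{1/4}\,\mathrm{polylog}$. This is still $p\cdot\mathrm{negl}$ after multiplication by $M$. The claim follows with $A=A_1\cup A'$. ∎

### B. The error floor

**Theorem 2.** Under the standing assumptions, almost all keys satisfy
$$v^{-(1+o(1))\theta_+v}\le P_f\le v^{-(1-o(1))\theta_-v}$$
simultaneously for all $(1+\epsilon)\theta_+v\le t\le(1-\epsilon)t^*$. The upper bound also holds for smaller $t$. In particular, if $\gamma\to0$ or $\gamma\to\infty$, then
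$$P_f=v^{-(1+o(1))u^*}=(1+\gamma)^{-(2+o(1))t^*}\qquad\text{for }(1+\epsilon)u^*\le t\le(1-\epsilon)t^*.$$

*Proof:* For the upper bound, fix $\eta\in(0,1/2)$. Apply Lemma 7 with $A_0=\emptyset$, $u=\lfloor(1-2\eta)\theta_-v\rfloor$ and $k=\lfloor u/(\delta\ln p)\rfloor$. The sets $A$ that it provides have at most $(1-\eta)\theta_-v$ positions.

On the event of the lemma, Corollary 1 gives $\sum_{i\in K}X_i(E)>0$ for every $k$-set $K$ in one block. The first iteration then leaves fewer than $2k<v/(2\delta)$ errors, and the second removes them. Thus $P_f\le v^{-(1-o(1))u}$, and we let $\eta\to0$.

For the lower bound, take $A_0=T_{\theta_0}$. A uniform pattern of weight $t$ contains $A_0$ with probability at least
$$\left(\frac t{2ep}\right)^{|A_0|}=v^{-(1+o(1))\theta_+v}.$$
Condition on this event. Apply Lemma 7 with $u=\lceil v/\ln^{c_1+c_2+1}p\rceil$ and $k=\lfloor u/\ln p\rfloor$. Its conclusion holds with probability $1-o(1)$.

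If all positions of a $k$-set $K$ have $X_i(A_0)>5\delta u$, then (2) and the lemma give $\sum_{i\in K}X_i(E)>0$. So fewer than $k$ such positions have $X_i(E)\le0$. Likewise, fewer than $k$ positions with $X_i(A_0)<-5\delta u$ have $X_i(E)\ge0$.

By Lemma 3, the pattern left by the first iteration is within distance $2k+u\ln^{c_1}p$ of $T_{\theta_1}$. By (6), the remaining iterations do not correct it. The last statement of the theorem follows from (3). ∎

## V. Application to cryptography

The public key of a double-circulant scheme has $p$ bits. A first design option is to exclude failures altogether.

**Corollary 2.** Under the standing assumptions, almost all keys have $t_M=O(\sqrt p)$, and this order is attained when $v=\Theta(\sqrt p)$. Hence $p=\Omega(t^2)$ is necessary for typical keys to correct all errors of weight up to $t$, and $p=O(t^2)$ is sufficient.

*Proof:* For bounded $\gamma$, Theorem 1 gives $t_M=\Theta(v)=\Theta(\sqrt{\gamma p})$. For $\gamma\to\infty$, it gives $t_M\sim\sqrt p\,\ln\gamma/(2\sqrt\gamma)=o(\sqrt p)$. ∎

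A second option is to accept a failure probability of at most $2^{-\lambda}$, where $\lambda$ is the security parameter.

**Corollary 3.** Let $t=\Theta(\lambda)$, $v=\Theta(\lambda)$ and $p\sim\kappa\,tv/\ln v$, with $p$ odd and $\kappa>4$ fixed. For a fixed number $i_{\max}\ge2$ of majority iterations, almost all keys have
$$P_f=(\ln\lambda)^{-(\kappa/2+o(1))t}.$$

*Proof:* Here $\gamma=\Theta(\ln\lambda)$, $t^*\sim\kappa t/4$ and $u^*=o(t)$. Apply Theorem 2. ∎

This probability is $\exp(-\Theta(\lambda\ln\ln\lambda))$, so it eventually meets the target. Counting only errors that cover half of a near-codeword would predict at most $\exp(-\Omega(\lambda\ln\lambda))$, which is the wrong order in the exponent.

These statements are asymptotic and do not certify a particular key. Security reductions also average the failure probability over keys [22], and we have not shown that the exceptional keys form a fraction as small as $2^{-\lambda}$. The BIKE parameters $p=12\,323$ and $v=71$ have $\gamma\approx0.41$ and are used with other thresholds, so we draw no numerical conclusion about them.

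## VI. Conclusion

For almost all double-circulant codes in the range considered, and for a fixed number of majority iterations, the quantity $\frac p{2v}\ln(1+v^2/p)$ gives both the guaranteed capability and the error floor exponent when $v^2/p$ tends to zero or to infinity. Arcs of near-codewords attain both values. The exact constants for fixed $v^2/p$ remain open, as do the cases of other thresholds and of a growing number of iterations.

## Appendix A

In this appendix we prove Lemmas 4 and 5. The first step compares an average over key elements with an average over all residues.

Let $K$ be a set of $k$ positions in block $b$. The *translate with label* $(b',y)$ is $\{b\}\times(y+S_{b'})$. Two translates with different labels share at most $\delta$ positions.

While some translate contains more than $\sqrt k$ unlabelled positions of $K$, give them its label. At most $\sqrt k$ labels are used. Consequently,
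$$\text{each translate has at most }(1+\delta)\sqrt k\text{ positions of }K\text{ that do not carry its label.}\tag{7}$$
If $i$ has label $(b',y)$ and $a\in\mathbb Z_p$, the *partner* of $(i,a)$ is the position $(b',y+a)$. Unlabelled positions have no partners.

For $Q\subseteq V$, let $m^Q(i,a)$ count the positions of $A$, other than the partner, that are adjacent to $i+a$ through $V\setminus Q$. For a function $\Phi$ on the nonnegative integers, put
$$\bar\Phi(m)=\mathbb E\,\Phi(\mathrm{Bin}(m,\alpha)),\qquad F^Q(a)=\frac1k\sum_{i\in K}\bar\Phi\big(m^Q(i,a)\big).$$
Let $[\,\cdot\,]_B$ denote clipping to $[-B,B]$. Let $U$ contain each element of $V$ independently with probability $\tau$. The symbol $\mathbb E_a$ denotes the average over $a\in\mathbb Z_p$.

**Lemma 8.** Fix a list of at most $p^2$ pairs $(\Phi,B)$ with $|\Phi|\le(2/\alpha)^{D+1}$ and $B\ge p^{-1/100}$. For almost all keys, all listed pairs, all small $A$ and $K$ as above with $k\ge\tau v$, and all $Q\subseteq V$,
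$$\begin{aligned}&\Bigg|\frac1v\sum_{a\in S_b}\mathbb E_U\big[F^{Q\cup U\cup\{(b,a)\}}(a)\big]_B-\mathbb E_U\mathbb E_a\big[F^{Q\cup U}(a)\big]_B\Bigg|\\&\qquad\le\tau\,\mathbb E_U\mathbb E_a\Big|\big[F^{Q\cup U}(a)\big]_B\Big|+\frac B{\tau^3}\left(\frac{|Q|}v+\sqrt\alpha\right).\end{aligned}$$

*Proof:* Use the Bernoulli model and condition on $V\setminus U$. The remaining pairs belong to $U$ independently with probability $\rho\tau/(1-\rho+\rho\tau)$.

A *description* consists of $b$, $k$, a listed pair, a set $Q\subseteq\{0,1\}\times\mathbb Z_p$, and two sets $\hat K,\hat A$ of at most $\sqrt\alpha\,v$ positions, with labels on $\hat K$. It defines
$$\hat F(a)=\frac1{\alpha k}\sum_{i\in\hat K}\Phi(\hat m(i,a)),$$
where $\hat m$ is $m^{Q\cup U}$ computed with $\hat A$ in place of $A$. This function depends only on the description and on $V\setminus U$.

For given $|Q|$ there are $p^{O(|Q|+\sqrt\alpha v)}$ descriptions. Apply Bernstein's inequality to each, with exceptional probability $2\exp(-(|Q|+\sqrt\alpha v)\ln^2p)$. Except with probability $p^{-\omega(1)}$, if $|V|=2v$ then every function $h=[\hat F]_B$ satisfies
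$$\Bigg|\frac1{\tau v}\sum_{a:(b,a)\in U}h(a)-\mathbb E_ah\Bigg|\le\tau\,\mathbb E_a|h|+\frac B{3\tau^3}\left(\frac{|Q|}v+\sqrt\alpha\right).\tag{8}$$
Here we used that the sum has variance at most $2\tau vB\,\mathbb E_a|h|$ and mean $\tau v(\mathbb E_ah+O(\rho B))$. By Markov's inequality, for almost all keys these bounds fail with probability at most $1/p$ over $U$.

Now fix the key, a set $U$ for which (8) holds, and arbitrary $A,K,Q$. Sample $\hat K\subseteq K$ and $\hat A\subseteq A$ independently at rate $\alpha$. Then $\hat F(a)$ has mean $F(a):=F^{Q\cup U}(a)$.

Suppose that $j=(b',y')$ is counted in $m^{Q\cup U}(i,a)$. Then $i$ lies in the translate with label $(b',y'-a)$. It does not carry that label, since $j$ would then be its partner. By (7), for fixed $a$ the position $j$ affects at most $(1+\delta)\sqrt k$ terms of $\hat F(a)$. The Efron–Stein inequality gives
$$\operatorname{Var}\hat F(a)\le p^{o(1)}\Big(k^{-1}+k^{-3/2}\sum_{i\in K}m^{Q\cup U}(i,a)\Big).$$
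The inner sum has average at most $k\rho|A|$ over $\mathbb Z_p$. Its total over the $a$ with $(b,a)\in U$ is at most $k\delta|A|$.

Since $k\ge p^{1/2-o(1)}$, some sample is a description for which both averages appearing in (8), applied to $|\hat F-F|$, are at most $p^{-1/9}$. Hence (8) holds for $h=[F]_B$ with its last term doubled. Averaging over $U$ proves the lemma. ∎

Next we approximate $z^m$ by a function of the form $\bar\Phi$. Put
$$\phi_d(m)=\alpha^{-d}\Pr\{\mathrm{Bin}(m,\alpha)\ge d\}\quad(d\ge0),\qquad\phi_{-1}=0,\qquad R=2^{D+2}\phi_D .$$
These functions are nondecreasing. Conditioning on one trial shows that
$$d\,\phi_d(m)\le m\,\phi_{d-1}(m-1),\qquad\phi_d(m+1)\le\phi_d(m)+\phi_{d-1}(m).\tag{9}$$
For $z\in[-1,1]$, let $\Phi_z(d)=((z-1+\alpha)/\alpha)^d$ if $d<D$, and $\Phi_z(d)=0$ otherwise. Then
$$\bar\Phi_z(m)=\sum_{d<D}\binom md(1-\alpha)^{m-d}(z-1+\alpha)^d$$
is a Taylor polynomial of $z^m$ at $1-\alpha$, and
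$$|z^m-\bar\Phi_z(m)|\le R(m).\tag{10}$$
Indeed, for $m\le1/\alpha$ the remainder is at most $2^D\binom mD$, while $\phi_D(m)\ge\frac14\binom mD$. For $m>1/\alpha$, the coefficients $\binom md(1-\alpha)^{m-d}$ increase for $d\le D$ and so are at most $\phi_D(m)$. In that case we also have $|z^m|\le1\le\phi_D(m)$.

The next lemma makes the remainder small by deleting a few key elements.

**Lemma 9.** For almost all keys and every small set $A$, there is $Q\subseteq V$ with $|Q|\le\alpha^{1/3}v$ and the following property. Let $m_x$ count the positions of $A$ adjacent to $x$ through $V\setminus Q$. Let $Y$ be the set of checks adjacent to $A$ through $Q$. Then each of
$$\sum_xR(m_x),\qquad\sum_xm_xR(m_x-1),\qquad|Y|,\qquad\sum_{x\in Y}m_x(A)$$
is at most $\tau^{10}p$. Terms with $m_x=0$ in the second sum are zero.

*Proof:* All four quantities increase with $A$. Enlarge $A$ so that it has at least $\tau v$ positions in each block and $\rho|A|\le\frac32L^2$. The proof of Lemma 8 applies unchanged to sets of this size.

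Define $\nu_{-1}=0$, $\nu_0=1$ and $d\nu_d=3L^2(\nu_{d-1}+\nu_{d-2})$. The generating function of this sequence is $\exp(3L^2(z+z^2/2))$, so
$$1/d!\le\nu_d\le e^{36L^2}4^{-d}.$$
Put $r_d=(41/\tau^3)^d\sqrt\alpha$. For $d\le D+1$ we construct increasing sets $Q_d$, with $Q_0=\emptyset$ and $|Q_d|/v+\sqrt\alpha\le r_d$. For $d\ge1$, the multiplicities after deleting $Q_d$ will satisfy
$$\frac1p\sum_x\phi_d(m_x)\le\frac1{dp}\sum_xm_x\phi_{d-1}(m_x-1)\le\nu_d.\tag{11}$$
The first inequality is (9). Later deletions preserve the second.

Given $Q_{d-1}$, let $K$ be the part of $A$ in block $b$. Take
$$\bar\Phi=\phi_{d-1}+\phi_{d-2},\qquad\nu=\nu_{d-1}+\nu_{d-2},\qquad B=\frac{\nu\tau^3}{10r_{d-1}}.$$
For uniform $a$, the check $i+a$ is uniform. The induction hypothesis thus gives $\mathbb E_aF^{Q_{d-1}\cup U}(a)\le\nu$.

For $a\in S_b$, put $G(a)=F^{Q_{d-1}\cup\{(b,a)\}}(a)$. Deleting $U$ as well can only decrease this value. It retains at least a fraction $1-D\tau$ of it in expectation, because the events defining $\phi_{d-1}$ and $\phi_{d-2}$ have witnesses of size at most $D$. The same is then true after capping at $B$. Lemma 8 yields
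$$\frac1v\sum_{a\in S_b}\min\{G(a),B\}\le2\nu.\tag{12}$$
Form $Q_d$ by adding, in both blocks, the elements with $G(a)>B$. By (12) there are at most $40r_{d-1}v/\tau^3$ of them.

Restoring the partner increases a multiplicity by at most one. By (9) and (12), the adjacencies that remain therefore satisfy
$$\frac1p\sum_xm_x\phi_{d-1}(m_x-1)\le2\rho|A|\nu\le d\nu_d .$$
This proves (11).

Take $Q=Q_{D+1}$. Then $|Q|\le\alpha^{1/3}v$. The first two bounds follow from (11), because $D=L^3$. The third follows from $|Y|\le|A||Q|$. The last follows by Cauchy–Schwarz, since $\sum_xm_x(A)^2\le|A|v+\delta|A|^2\le p\cdot\mathrm{polylog}$. ∎

*Proof of Lemma 4:* Both averages are $|A|$-Lipschitz in $z$, so it suffices to treat $z$ in a grid of spacing $1/p$. Apply Lemma 9 to $A\cup K$, obtaining $Q$, $Y$ and $m_x$. Apply Lemma 8 to $A$, $K$ and $Q$, with $\Phi=\Phi_z$ and $B=1$. Its error term is $\mathrm{negl}$. We compare its two averages with those of Lemma 4.

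For fixed $i$, distinct values of $a$ have distinct partners. Removing the partners thus changes the first average of Lemma 4 by at most $2|A|/v$. The resulting average over $i$ lies in $[-1,1]$ for each $a$, so clipping can only reduce the error of an approximation to it. The remaining errors are as follows.

- The terms with $(b,a)\in Q$ contribute at most $2|Q|/v$.
- Deleting adjacencies through $Q$ affects only checks in $Y$, and costs at most $2\tau^{10}p/(kv)$.
- Deleting adjacencies through $U$ costs at most $2\tau\delta|A|/v$ in expectation.
- For $(b,a)\notin Q$, the remaining multiplicity is at most $m_{i+a}-1$. By (10), replacing $z^m$ with $\bar\Phi_z(m)$ costs at most $\tau^{10}p/(kv)$.

All four are $\mathrm{negl}$.

For the average over uniform $a$, removing partners costs at most $2|A|/p$. Deleting $Q$ and $U$ costs at most $2|Y|/p+2\tau\rho|A|$. Using (10) costs at most $\tau^{10}$. These errors are also $\mathrm{negl}$. ∎

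*Proof of Lemma 5:* Apply Lemma 9 to $I\cup J$, obtaining $Q$ and $Y$. Sample $\hat I\subseteq I$ at rate $\alpha$. Let $m'_x$ and $\hat m_x$ count the positions of $I$ and of $\hat I$, respectively, adjacent to $x$ through $V\setminus Q$. For $j$ in block $b$, put
$$H(j)=\sum_{a:(b,a)\in V\setminus Q}g_{j+a}\,\Phi_{-1}(\hat m_{j+a}).$$
If $j\notin I$, one sampling decision changes $H(j)$ by at most $p^{o(1)}$. By the bounded differences inequality, some $\hat I$ of size at most $\sqrt\alpha\,v$ has $|H(j)-\mathbb EH(j)|\le p^{1/3}$ for all $j\notin I$.

Put $y_x=R(m'_x)+2[x\in Y]$. By (10), for $j\notin I$,
$$\left|H(j)-\langle\mathbf g\chi^I,\mathbf h_j\rangle\right|\le p^{1/3}+|Q|+\sum_{a:(b,a)\in V\setminus Q}y_{j+a}.\tag{13}$$
By Lemma 9, the total of the last sum over $j\in J$ is at most $3\tau^{10}p$. So the right side of (13) is at most $\tau v/10$ for at least half of $J$.

The last sum is also at most $\langle\mathbf y,\mathbf h_j\rangle$, where $\|\mathbf y\|_1\le3\tau^{10}p$ and $\|\mathbf y\|_\infty\le p^{o(1)}$. By Lemma 1(2), the right side of (13) is at most $\tau v/10$ for all but $p^{1/2+o(1)}$ positions.

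Let $H_0$ be an integer nearest to $\rho\langle\mathbf g,\chi^I\rangle$, and take the container
$$\{j:|H(j)-H_0|>\tau v/2\}.$$
It includes at least half of $J$. Apart from $p^{1/2+o(1)}$ exceptions, its members satisfy $|\langle\mathbf g\chi^I,\tilde{\mathbf h}_j\rangle|>\tau v/3$. By Lemma 1(2) again, it has at most $p^{1/2+o(1)}$ members. Given $\mathbf g$ and the key, it is determined by $(\hat I,Q,H_0)$, which takes at most $\exp(\alpha^{1/4}v)$ values. ∎

## Appendix B

In this appendix we prove Lemma 6. Put
$$s=\lfloor10^{-4}/\rho\rfloor,\qquad\zeta=2^{1/s},\qquad q=\frac{\epsilon s\ln p}{10}.$$
Then $q=\Theta(t^*)$, $\zeta^q\le p^{\epsilon/10}$, $\beta^{-2}\le\zeta$ and $\beta^{-s}\le1.001$.

Let $\mathcal W$ be the supremum of the $L^q$ norm of $W_{[\ell]}(\mathbf g)$ over all allowed $\ell$ and $\mathbf g$. It is finite, since $W_{[\ell]}\le2\beta^{-\ell}\sqrt p/N$. We shall bound $\mathcal W$ in terms of itself.

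Fix $\ell$ and $\mathbf g$, and put $m=\|\mathbf g\|_1$, so that $\|\mathbf g\|_2^2\le m$. Write $\Psi$, $\Omega$ and $W$ for the quantities associated with $[\ell]$ and $\mathbf g$. Note that $\Psi\le\sqrt2\,\Omega$ and
$$\beta^{-\ell}\le p^{1/4-\epsilon/4+o(1)}.\tag{14}$$
If $m\le p^{1/2+2\epsilon/9}$, then $|\Delta_{[\ell]}|\le2\beta^{-\ell}m\le N\sqrt m$, and $W\le1$. Assume therefore that $m$ is larger.

Call a position $j$ *heavy* if $\langle|\mathbf g|,\mathbf h_j\rangle>2\rho m$. By Lemma 1(2), the fraction of heavy positions is at most $p^{-\epsilon/5}$.

*Step 1: postponing large increments.* Read the indices $1,\dots,\ell$ in order. Maintain a set $I$ of applied indices and a set $J$ of postponed ones, both initially empty. Postpone the index $r$ if
$$|Z_I(\mathbf g\tilde{\mathbf h}_{j_r})|>\frac{N\sqrt m}{3t^*},$$
and apply it otherwise. By Lemma 1(2) and (14), the probability of postponing, given the past, is at most $p^{-\epsilon/5}$.

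Whenever $|J|=s$, and at the end if $J\ne\emptyset$, move all of $J$ into $I$. Let $(I_c,J_c)$ be the two sets just before the $c$-th move.

Applying a single index changes $Z_I(\mathbf g)$ by $-\frac2\beta Z_I(\mathbf g\tilde{\mathbf h}_{j_r})$. These changes total at most $N\sqrt m\le\Omega$ in absolute value. A move changes $Z_I(\mathbf g)$ by $2\beta^{-|J|}Z_I(\mathbf g_J)$, where
$$\mathbf g_J=\tfrac12\,\mathbf g\left(\chi^J-\beta^{|J|}\mathbf 1\right)\in[-1,1]^p .$$

Suppose that no error is heavy. Then $\|\mathbf g_J\|_1\le3\rho sm\le3\cdot10^{-4}m$. For $I'\subseteq I$,
$$Z_{I'}(\mathbf g_J)=\tfrac12\beta^{|J|}\left(\Delta_{I'\cup J}(\mathbf g)-\Delta_{I'}(\mathbf g)\right).$$
It follows that $|Z_\emptyset(\mathbf g_J)|\le0.51\,\Psi$ and $\Psi_I(\mathbf g_J)\le2\Psi$. Hence $\Omega_I(\mathbf g_J)\le\Omega/40$. Summing all the changes gives
$$W\le1+\sum_c\left(2+\tfrac1{16}W_{I_c}(\mathbf g_{J_c})\right).$$

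Let $n_c$ be the number of indices postponed after the $c$-th move. Every move except possibly the last involves $s$ indices, so $\sum_c\zeta^{-n_c}\le3$. Thus, when no error is heavy,
$$W\le1+3\max_c\ \zeta^{n_c}\left(2+\tfrac1{16}W_{I_c}(\mathbf g_{J_c})\right),\tag{15}$$
where an empty maximum is zero.

*Step 2: moments.* The union $I_c\cup J_c$ is an initial segment of $[\ell]$, and $|J_c|\le s$. So the pair $(I_c,J_c)$ has at most $e^{O(sL)}=e^{o(q)}$ possible values.

Fix one such pair $(I,J)$. By conditioning on the positions indexed by $J$, we see that $W_I(\mathbf g_J)$ has $L^q$ norm at most $\mathcal W$. This variable depends only on the initial segment $I\cup J$. Given that segment, the number $n$ of later postponements satisfies
$$\mathbb E\,\zeta^{qn}\le\left(1+p^{-\epsilon/5}\zeta^q\right)^\ell=e^{o(q)}.$$
Bound the $q$-th power of the maximum in (15) by the sum over all pairs. We obtain
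$$\left\|W\cdot\mathbf 1\{\text{no heavy error}\}\right\|_{L^q}\le(1+o(1))\left(7+\tfrac3{16}\mathcal W\right).\tag{16}$$

*Step 3: heavy errors.* Let $A$ be the set of indices of the heavy errors. Put $a=|A|$ and $\mathbf g'=\mathbf g\chi^A$. The vector $\mathbf g'$ has the same absolute values as $\mathbf g$, and hence the same heavy positions. We have
$$\Delta_{[\ell]}(\mathbf g)=\beta^{-a}\Delta_{[\ell]\setminus A}(\mathbf g')+\Delta_A(\mathbf g),\qquad\Psi_{[\ell]\setminus A}(\mathbf g')\le2\beta^{-a}\Psi .$$
Together with $|\Delta_A(\mathbf g)|\le\beta^{-2a}\Psi$, this gives
$$W\le\sqrt2\,\zeta^a\left(1+W_{[\ell]\setminus A}(\mathbf g')\right).$$

Split $\mathbb EW^q$ according to $A$ and the positions it indexes. In each term, apply (16) to $\mathbf g'$ and the other $\ell-a$ independent uniform positions, on the event that none of them is heavy. The total weight of the terms is at most
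$$\sum_a\binom\ell ap^{-\epsilon a/5}\zeta^{qa}=e^{o(q)}.$$
Taking the supremum over $\ell$ and $\mathbf g$, we conclude that
$$\mathcal W\le(1+o(1))\sqrt2\left(8+\tfrac3{16}\mathcal W\right).$$
Hence $\mathcal W\le20$ for large $p$. ∎
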